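\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsfonts,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\osc}{\operatornamewithlimits{osc}}
\newcommand{\esssup}{\operatornamewithlimits{ess\,sup}}

\begin{document}
\title{Inverting the Expected Supremum Representation: Recovering the Speed of a Process from Its Stopping Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
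We ask which families of stopping boundaries can be optimal and what they reveal about the underlying dynamics. Let $G$ and $F<G$ be continuous adapted processes. If $G$ is a local submartingale and $G-F$ satisfies a transversality condition, we prove that there is exactly one continuous discounting clock under which, for every strike $k$, it is optimal to collect $G-k$ when $F$ reaches $k$. No Markov property is needed. For Brownian motion in $\R^d$ and a $C^2$ payoff with $\Delta g>0$, the superlevel sets of every continuous $f<g$ tending to infinity are therefore the stopping regions of exactly one time change. When $f$ is $C^2$, this time change is a local volatility model obeying a formula of Dupire type. For elliptic diffusions with a known drift and a covariance known up to a scalar function, we show that bounded continuation regions determine that function on their union. This requires a nondegeneracy condition, but no regularity of the boundaries.
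\end{abstract}

\section{Introduction}

The problems
\begin{align}\label{markov}
V_k(x)=\sup_\tau\E_x\left[e^{-r\tau}(g(X_\tau)-k)^+\right],\qquad k\in\R,
\end{align}
with discount rate $r>0$ can often be solved for all strikes at once. One looks for a function $f$ such that
\begin{align}\label{rep}
g(x)=\E_x\Big[\sup_{t\le T}f(X_t)\Big],
\end{align}
where $T$ is an independent exponential time of rate $r$, and stops on entering $\{f\ge k\}$. The function $f$, called the signal, is thus a record of all the stopping boundaries. For single boundary problems of linear diffusions, Alvarez and Matom\"aki \cite{AM} (see also \cite{BB}) obtain it as
\begin{align}\label{AMformula}
f=g-\frac{\psi}{\psi'}\,g',
\end{align}
where $\psi$ is the increasing fundamental solution, and they deduce how volatility moves the boundaries. Formula \eqref{AMformula} ties together the payoff, the signal and the dynamics, and any two of $g$, $f$ and $\psi$ essentially determine the third. Two of these three implications are known to survive in great generality. The signal and the dynamics give the payoff by \eqref{rep}. The payoff and the dynamics give the signal by the theorem of Bank and El Karoui \cite{BEK} and its Markovian versions \cite{BF,CST,EKF,FK}. This study establishes the third, in which the speed of the process is the unknown.

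In one dimension this inverse problem is well understood. Alfonsi and Jourdain \cite{AJ} relate the volatility to the perpetual exercise boundary through a differential equation in the strike. Ekstr\"om and Hobson \cite{EH} and Hobson and Klimmek \cite{HK} construct generalized diffusions from stopping values. Klimmek \cite{Kl}, whose work is the closest to ours, recovers a diffusion with the help of indifference levels. All these constructions first find $\psi$ and then read off the speed measure. In higher dimensions there is no single fundamental solution to find, and even the direct problem leads to nonlinear integral equations \cite{CCMS}. We are not aware of an earlier existence or uniqueness theorem for the inverse problem in that setting. A different inverse problem, in which the dynamics is fixed and a transfer is sought, is solved by Kruse and Strack \cite{KS1,KS2}.

We replace $\psi$ by the excursions of the signal below all of its levels. They lead to an equation for the discounting clock which is monotone in the unknown. Its solution rests on two opposite comparisons. Faster discounting lowers the value of every stopping rule, but it raises the expression for the value that one obtains by integrating over the strike. Two ordered clocks with the same boundaries must therefore coincide. This gives the following results.
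\begin{itemize}
\item For a continuous local submartingale payoff, every continuous signal that lies below it and satisfies a transversality condition is produced by exactly one clock (Theorem \ref{main} and Corollary \ref{cormain}).
\item For Brownian motion in $\R^d$, a payoff $g\in C^2$ with $\Delta g>0$, and a signal $f\in C^2$ with $f<g$ and $f\to\infty$, the result is a unique scalar local volatility (Theorem \ref{brown} and Corollary \ref{locvol}).
\item When the drift is held fixed, as in the comparative statics of \cite{AM}, bounded continuation regions still determine a scalar volatility factor, under a nondegeneracy condition which holds for payoffs with positive definite Hessian (Theorem \ref{drift}).
\end{itemize}

Section two sets up the model and derives the equation for the clock. Section three solves the inverse problem. Section four gives applications and examples showing the role of the assumptions, and section five concludes. The lemmas are proved in the appendices.

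\section{Problem Formulation}

\subsection{Underlying Stochastic Dynamics}

Let $(\Omega,\F,(\F_t)_{t\ge0},\p)$ satisfy the usual conditions, with $\F_0$ trivial. The payoff is a continuous semimartingale $G=M+B$, where $M$ is a continuous local martingale and $B$ is continuous and of finite variation, with $B_0=0$. The candidate signal is a continuous adapted process $F$ with $F_t<G_t$ for all $t$. It need not be a semimartingale.

A \emph{clock} is a finite, continuous, adapted and nondecreasing process $A$ with $A_0=0$. We write $A\preceq A'$ if $A'-A$ is nondecreasing. Two clocks have a least upper bound in this order, namely $A$ plus the positive variation of $A'-A$. The discount factors of $A$ are
\[
D_{s,t}=e^{-(A_t-A_s)}\quad(s\le t<\infty),\qquad D_{s,\infty}=0 .
\]

A clock can be read either as a discount rate or as a speed. If $G=g(Y)$ and $A$ is strictly increasing, discounting $Y$ by $A$ is the same as discounting $X_t=Y_{A^{-1}(rt)}$ at the constant rate $r$. For a Brownian motion $W$, the clock $A_t=r\int_0^t\sigma^{-2}(W_s)ds$ corresponds in this way to the diffusion with generator $\frac12\sigma^2\Delta$.

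\subsection{The Optimal Stopping Problems and Auxiliary Results}

Let $\mathcal S$ be the class of bounded stopping times $S$ for which $F_S$ and $G_S$ are bounded. For $S\in\mathcal S$ and $k\in\R$ consider
\begin{align}\label{prob}
\esssup_{\tau\ge S}\E\left[D_{S,\tau}(G_\tau-k)^+\mid\F_S\right],
\end{align}
and put $\tau_k(t)=\inf\{s\ge t:F_s\ge k\}$.

\begin{definition}
$F$ is a \emph{signal} for the clock $A$ if, for all $k\in\R$ and $S\in\mathcal S$, the time $\tau_k(S)$ is optimal in \eqref{prob} and its discounted reward is integrable.
\end{definition}

Let $\mathcal E_j$ be the set of excursions of $F$ below the level $j$. These are the maximal intervals $(\alpha,\beta)$, with $0\le\alpha<\beta\le\infty$, such that $F_\alpha=j$ and $F<j$ on $(\alpha,\beta)$. For a clock $A$ define
\begin{align}\label{raw}
\tilde L_t(A)=\int_\R\ \sum_{(\alpha,\beta)\in\mathcal E_j,\ \alpha<t}(1-D_{\alpha,\beta})\,dj .
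\end{align}
At each level, at most one excursion starting in $[s,t)$ is unfinished at time $t$. Since $1-e^{-x}\le x$, it follows that
\begin{align}\label{bound}
\begin{split}
\tilde L_t-\tilde L_s&\le (A_t-A_s)\osc_{[s,t]}F+\int_{F_t}^{\max_{[s,t]}F}(1-D_{t,\tau_j(t)})\,dj\\
&\le (A_t-A_s+1)\osc_{[s,t]}F .
\end{split}
\end{align}
Thus $\tilde L(A)$ is continuous, nondecreasing and locally bounded. It is in general not adapted, and we denote its dual predictable projection by $L(A)$ (see \cite[Chapter VI]{DM}). This projection is again a clock. Compensating a sum over excursions in this way is the basic device of the theory of exit systems \cite{Ma}.

We associate with $A$ the process
\[
\Phi(A)_t=\int_0^t\frac{dB_s+dL_s(A)}{G_s-F_s}.
\]
We call $A$ a \emph{subsolution} if $A\preceq\Phi(A)$, and a \emph{solution} if $A=\Phi(A)$, that is, if
\begin{align}\label{eq}
(G-F)\,dA=dB+dL(A).
\end{align}
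By \eqref{raw}, $A\preceq A'$ implies $\Phi(A)\preceq\Phi(A')$.

Finally, let $U^k$ be the optional projection of $t\mapsto\int_{-\infty}^k(1-D_{t,\tau_j(t)})\,dj$, and set
\begin{align}\label{Vdef}
V^k=V^k(A)=G-k+U^k .
\end{align}
Since $0\le U^k\le(k-F)^+$, we have
\begin{align}\label{Vbounds}
G-k\le V^k\le G-F\wedge k .
\end{align}
Directly from the definition,
\begin{align}\label{up}
A\preceq A'\quad\Longrightarrow\quad V^k(A)\le V^k(A').
\end{align}

\begin{lemma}\label{decomp}
(A) For every clock $A$ and every $k$, the process $V^k$ is c\`adl\`ag and
\[
e^{-A_t}V^k_t-\int_0^te^{-A}\left\{dB-(G-F\wedge k)\,dA+\ind_{\{F<k\}}\,dL(A)\right\}
\]
is a local martingale. If $A$ is a solution, the expression in braces equals $-(F-k)^+dA-\ind_{\{F\ge k\}}dL(A)$.

(B) If $A$ and $A'$ are solutions and $V^k(A)=V^k(A')$ for all $k$, then $A=A'$.
\end{lemma}
\begin{proof}
See Appendix \ref{appA}.
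\end{proof}

The next lemma shows that equation \eqref{eq} is necessary. Its first assertion is the familiar envelope formula for the dependence of the value on the strike (cf.\ \cite{BEK}).

\begin{lemma}\label{nec}
If $F$ is a signal for $A$, then
\begin{align}\label{FK}
V^k_S=\E\left[D_{S,\tau_k(S)}(G_{\tau_k(S)}-k)\mid\F_S\right]
\end{align}
for all $k\in\R$ and $S\in\mathcal S$, and $A$ is a solution.
\end{lemma}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

\section{Inversion of the Representation}

\subsection{Problem Setting}

\begin{problem}\label{P}
(A) Given $G$ and $F$, is there a clock for which $F$ is a signal?

(B) Can there be more than one such clock?
\end{problem}

Some control of the behavior at infinity is needed, as Section \ref{shapes} shows. We use the following transversality condition.

\begin{definition}
A clock is \emph{admissible} if, for all $k\in\R$ and $S\in\mathcal S$,
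\begin{itemize}
\item[(i)] the variables $D_{S,\tau}(G_\tau-F_\tau)$, where $\tau$ runs through the finite stopping times with $S\le\tau\le\tau_k(S)$, are uniformly integrable, and
\item[(ii)] $D_{S,t}(G_t-F_t)\to0$ as $t\to\infty$, almost surely on $\{\tau_k(S)=\infty\}$.
\end{itemize}
\end{definition}

A clock which dominates an admissible clock is admissible.

\subsection{Existence and Uniqueness of the Clock}

Our main result answers both parts of Problem \ref{P}.

\begin{theorem}\label{main}
Assume that there is an admissible subsolution. Then there is exactly one clock $A$ for which $F$ is a signal. It solves \eqref{eq} and is the largest subsolution, and the value of \eqref{prob} is $V^k_S(A)$.

If in addition $G-F\le C(1+F^+)$ for a constant $C$, then for all $k\in\R$ and $S\in\mathcal S$,
\begin{align}\label{expsup}
V^k_S=\E\Big[\sup_{S\le t<T}(F_t-k)^+\Bigm|\F_S\Big],\qquad
G_S=\E\Big[\sup_{S\le t<T}F_t\Bigm|\F_S\Big].
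\end{align}
Here $T=\inf\{t\ge S:A_t-A_S>\xi\}$, and $\xi$ is an independent standard exponential variable.
\end{theorem}

\begin{proof}
\emph{Step 1: existence of a solution for stopped data.} Let $\zeta$ be a finite stopping time such that $G$ and $F$ are bounded on $[0,\zeta]$, $G-F\ge c>0$ there, and the total variation $|B|_\zeta$ is integrable. In Steps 1 and 2 we replace $G$ and $F$ by the processes stopped at $\zeta$. All subsolutions are then constant after $\zeta$.

Let $A^0$ be a subsolution and put $A^{m+1}=\Phi(A^m)$. By monotonicity these are clocks and $A^m\preceq A^{m+1}$. Set $S_0=0$ and
\[
S_{i+1}=\zeta\wedge\inf\{t\ge S_i:|F_t-F_{S_i}|=c/4\ \text{ or }\ A^0_t-A^0_{S_i}=1\}.
\]
By continuity, $S_i=\zeta$ for all large $i$, almost surely. Fix $i$ and let $a_m=\E[A^m_{S_{i+1}}-A^m_{S_i}]$. Then $a_0\le1$, and \eqref{bound} gives
\[
a_{m+1}\le c^{-1}\E|B|_\zeta+\tfrac12(a_m+1).
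\]
Hence $(a_m)$ is bounded, and $A=\lim_mA^m$ is finite. The convergence is uniform because $A-A^m$ is nondecreasing, so $A$ is a clock. Monotone convergence in \eqref{raw} gives $L(A^m)\uparrow L(A)$. Thus every subsolution is dominated by a solution.

\emph{Step 2: uniqueness for stopped data.} Let $A$ be a solution, let $S\le\zeta$ be a stopping time, and put $\rho=\tau_k(S)\wedge\zeta$. By Lemma \ref{decomp}(A) and \eqref{Vbounds}, $e^{-A}V^k$ is a bounded martingale on $[S,\rho]$. We have $U^k_\rho=(k-F_\rho)^+$, since after $\zeta$ the stopped signal reaches no new level. Therefore
\begin{align}\label{FKstop}
V^k_S=\E\left[D_{S,\rho}(G_\rho-F_\rho\wedge k)\mid\F_S\right]\ge0 .
\end{align}
Now let $A'$ be any subsolution. The least upper bound of $A$ and $A'$ is a subsolution, by the monotonicity of $\Phi$. By Step 1 it is dominated by a solution $A''$. Then $V^k(A)\le V^k(A'')$ by \eqref{up}, whereas $V^k(A)\ge V^k(A'')$ by \eqref{FKstop}. Lemma \ref{decomp}(B) yields $A''=A$, and so $A'\preceq A$. The solution is therefore unique and dominates all subsolutions.

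\emph{Step 3: removal of the horizon.} Take stopping times $\zeta_n\uparrow\infty$ as in Step 1, and let $\Phi_n$ be the map belonging to the data stopped at $\zeta_n$. Stopping affects an excursion that starts before $\zeta_n$ only if it is unfinished at $\zeta_n$, and then raises its weight in \eqref{raw} to one. Hence, for every clock $A'$,
\[
\Phi(A')\preceq\Phi_{n+1}(A')\preceq\Phi_n(A')\quad\text{on }[0,\zeta_n],
\]
and $\Phi_n(A')$ depends on $A'$ only through its restriction to $[0,\zeta_n]$. In particular every subsolution, stopped at $\zeta_n$, is a subsolution for $\Phi_n$. By Steps 1 and 2, $\Phi_n$ has a unique fixed point $A^{(n)}$ among clocks, and
\[
A'\preceq A^{(n+1)}\preceq A^{(n)}\quad\text{on }[0,\zeta_n]
\]
for every subsolution $A'$. The limit $A=\lim_nA^{(n)}$ is a clock which dominates every subsolution. It is therefore admissible.

The weight of each excursion decreases to its weight under $A$. Indeed, a finite excursion ends before $\zeta_n$ for large $n$, and an infinite one always has weight one. By dominated convergence, $A$ is a solution. In the same way the processes \eqref{Vdef} for the stopped data converge to $V^k(A)$, and so $V^k(A)\ge0$ by \eqref{FKstop}.

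\emph{Step 4: $F$ is a signal for $A$.} By Lemma \ref{decomp}(A), $e^{-A}V^k$ is a local supermartingale. It is nonnegative, hence a supermartingale, and it dominates $e^{-A}(G-k)^+$. Thus \eqref{prob} is at most $V^k_S$.

On $\{F_S\ge k\}$ we have $V^k_S=G_S-k$ and $\tau_k(S)=S$, so the bound is attained. On $\{F_S<k\}$ the process $D_{S,t}V^k_t$ is a local martingale on $[S,\tau_k(S)]$. By \eqref{Vbounds} it lies between $0$ and $D_{S,t}(G_t-F_t)$ there. Admissibility lets us pass to the limit along a localizing sequence. This gives \eqref{FK}, with an integrable reward, so the bound is attained again.

\emph{Step 5: uniqueness.} Suppose that $F$ is a signal for a clock $A'$. By Lemma \ref{nec}, $A'$ is a solution, and so $A'\preceq A$. Then \eqref{up} gives $V^k(A')\le V^k(A)$, and \eqref{FK} gives the opposite inequality. Hence $A'=A$ by Lemma \ref{decomp}(B).

\emph{Step 6: the expected supremum.} Put $\Psi^j=\E[D_{S,\tau_j(S)}\mid\F_S]$. By \eqref{Vdef},
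\[
V^k_S-V^l_S=\int_k^l\Psi^j\,dj\qquad(k<l).
\]
Thus $\int_k^\infty\Psi^jdj<\infty$, and $V^l_S$ decreases to a limit $V^\infty\ge0$. For $l\ge F_S^+$, formula \eqref{FK} and the growth assumption give $V^\infty\le C(1+l)\Psi^l$. Since $\Psi^l$ is integrable in $l$, this forces $V^\infty=0$. Finally, $\Psi^j=\p[\tau_j(S)<T\mid\F_S]$, and
\[
\int_k^\infty\ind_{\{\tau_j(S)<T\}}\,dj=\sup_{S\le t<T}(F_t-k)^+ .
\]
This proves the first identity in \eqref{expsup}. Taking $k\le F_S$ gives the second.
\end{proof}

The hypothesis of Theorem \ref{main} is immediate in two important cases.

\begin{corollary}\label{cormain}
(A) If $F$ is a signal for an admissible clock, it is a signal for no other clock.

(B) Let $G$ be a local submartingale. Assume that $G-F$ is bounded on $\{F\le k\}$ for each $k$, and that $G_t-F_t\to0$ almost surely on $\{\sup_tF_t<\infty\}$. Then $F$ is a signal for exactly one clock.
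\end{corollary}
\begin{proof}
In (A) the given clock is a subsolution, by Lemma \ref{nec}. In (B) the zero clock is an admissible subsolution.
\end{proof}

Part (B) imposes no local relation between $F$ and $G$ other than $F<G$. If the resulting clock is strictly increasing, as it is when $B$ is, then $U^k_S>0$ exactly when $F_S<k$. In that case immediate stopping is optimal if and only if $F_S\ge k$.

On an interval where $F$ is constant, equation \eqref{eq} says that $e^{-A}(G-F)$ is a local martingale. There it reduces to a multiplicative decomposition of the kind introduced by It\^o and Watanabe \cite{IW}. In general the equation can have several solutions, and it matters that we take the largest. If $G$ is a Brownian motion and $F=G-1$, then both $A=0$ and $A_t=t/2$ solve \eqref{eq}, but $F$ is a signal only for the latter.

\subsection{Construction of a Local Volatility}

Let $W$ be a Brownian motion in $\R^d$, and let $G=g(W)$ and $F=f(W)$. We write $\B(z,\rho)$ for open balls and $\B_R=\B(0,R)$. In one dimension a continuous singular signal can produce a singular speed measure, so some smoothness of $f$ is needed if the clock is to have a density. The key estimate says that the density of $L(A)$ grows only like the square root of the density of $A$.

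\begin{lemma}\label{density}
Let $f\in C^2(\R^d)$, and let the data be stopped on leaving a ball $\B_n$ with $n\ge R$. Suppose that $\rho\le1$, that $\B(z,2\rho)\subset\B_R$, and that $dA\le\rho^{-2}dt$ while $W\in\B(z,2\rho)$. Then $dL(A)\le C\rho^{-1}dt$ while $W\in\B(z,\rho)$, where $C$ depends only on $d$ and the $C^2(\B_R)$ norm of $f$.
\end{lemma}
\begin{proof}
See Appendix \ref{appC}.
\end{proof}

\begin{theorem}\label{brown}
Let $g\in C^2(\R^d)$ satisfy $\Delta g\ge0$, and let $f<g$ be continuous. Assume that, for every $k$, $g-f$ is bounded on $\{f\le k\}$ and $W$ leaves this set almost surely from every starting point.

(A) The unique clock for which $f(W)$ is a signal is given, for all starting points, by one continuous additive functional $A$ of $W$.

(B) If $f\in C^2(\R^d)$, then $A_t=\int_0^tq(W_s)ds$ with $q$ locally bounded. Put $\psi_k(x)=\E_x[e^{-A_{\tau_k(0)}}]$. For almost every $x$ with $\nabla f(x)\ne0$,
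\begin{align}\label{dupire}
2q(x)=\frac{\Delta g(x)+|\nabla f(x)|\,|\nabla\psi_k(x)|}{g(x)-f(x)},\qquad k=f(x),
\end{align}
where the gradient of $\psi_k$ is taken from inside $\{f<k\}$.
\end{theorem}

\begin{proof}
(A) Corollary \ref{cormain}(B) applies. In the proof of Theorem \ref{main}, take for $\zeta_n$ the exit time from $\B_n$ and start the iteration at $A^0=0$. Suppose that $A^m$ is a continuous additive functional of $W$ killed at $\zeta_n$, with finite potential. Then $\tilde L(A^m)$ is additive and continuous, and it is integrable by \eqref{bound}. Hence $x\mapsto\E_x\tilde L_{\zeta_n}(A^m)$ is a finite regular potential. Every such function is the potential of a continuous additive functional \cite[Chapter IV, \S3]{BG}, and by the Markov property this functional is $L(A^m)$. So $A^{m+1}$ has the same properties as $A^m$. Additivity is preserved by the monotone limits in $m$ and $n$.

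(B) Fix $R$ and put $\delta(x)=R-|x|$. We claim that, for some $N$ independent of $m$ and of $n\ge R$,
\begin{align}\label{KO}
dA^m\le N\delta(W)^{-2}dt\quad\text{while }W\in\B_R .
\end{align}
This is trivial for $m=0$. Assume it for $m$, with $\sqrt N\ge2\vee R$. For each $z\in\B_R$, Lemma \ref{density} applies with $\rho=\delta(z)/(2\sqrt N)$. Hence
\[
dA^{m+1}\le C'\big(1+\sqrt N/\delta(W)\big)\,dt\quad\text{while }W\in\B_R,
\]
where $C'$ depends only on $d$, $R$, $f$ and $g$. The induction closes as soon as $C'(R^2+R\sqrt N)\le N$. The bound \eqref{KO} passes to $A$. An absolutely continuous additive functional of $W$ has the form $\int q(W_s)ds$, and by \eqref{KO} we can take $q$ locally bounded.

We have $V^k=v_k(W)$, where $v_k=g-k+\int_{-\infty}^k(1-\psi_j)\,dj$. By the Feynman--Kac formula, $v_k$ and $\psi_k$ solve $\frac12\Delta u=qu$ in $\{f<k\}$. Near a point with $\nabla f\ne0$ the level sets of $f$ are $C^2$ surfaces, so $\psi_j$ is $C^1$ up to the boundary. There, in the sense of distributions,
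\[
\tfrac12\Delta(1-\psi_j)=-q\psi_j\ind_{\{f<j\}}+\tfrac12|\nabla\psi_j|\,\mathcal H^{d-1}|_{\{f=j\}} .
\]
Integrating over $j<k$ and using the coarea formula, we find on $\{f<k\}$ that
\[
qv_k=\tfrac12\Delta g-q\int_f^k\psi_j\,dj+\tfrac12|\nabla f|\,|\nabla\psi_j|\big|_{j=f}.
\]
Since $v_k+\int_f^k\psi_j\,dj=g-f$, this is \eqref{dupire}.
\end{proof}

\begin{corollary}\label{locvol}
Let $g\in C^2(\R^d)$ satisfy $\Delta g>0$. Let $f<g$ be continuous, with $f(x)\to\infty$ as $|x|\to\infty$. Among the time changes of $W$ by strictly increasing continuous additive functionals there is exactly one, $X$, for which the first entrance time into $\{f\ge k\}$ is optimal in \eqref{markov} for all $x$ and $k$. It does not explode, and $\{V_k=g-k\}=\{f\ge k\}$.

If $f\in C^2(\R^d)$, then $X$ has the generator $\frac12\sigma^2\Delta$, where $\sigma$ and $1/\sigma$ are locally bounded, and \eqref{dupire} holds with $q=r/\sigma^2$.
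\end{corollary}
\begin{proof}
Theorem \ref{brown} applies, and \eqref{eq} gives $dA\ge\frac12(\Delta g/(g-f))(W)\,dt$. So $A$ is strictly increasing. For $k=\min f$ the process $e^{-A}(g(W)-k)$ is a nonnegative supermartingale, and its paths are bounded. Since $g(W)$ is unbounded, $A_\infty=\infty$. The process $X_t=W_{A^{-1}(rt)}$ has the stated properties. Conversely, by the strong Markov property, optimality from every starting point makes $f(W)$ a signal for the corresponding clock. This gives uniqueness.
\end{proof}

Like Dupire's formula \cite{Du}, identity \eqref{dupire} expresses the volatility through derivatives of the data. It also contains one nonlocal term, and this term depends on the volatility only in $\{f<f(x)\}$. The volatility on each boundary is thus determined by its values in the continuation region that the boundary encloses.

\subsection{Identification When the Drift Is Known}

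A time change alters drift and volatility together. We now keep the drift fixed and compare two diffusions in $\R^d$ whose generators, including discounting, are
\[
\G_i=\tfrac12\sigma_i^2\Delta_a+\mu\cdot\nabla-r,\qquad \Delta_a=\sum_{l,m}a_{lm}\partial_l\partial_m,\qquad i=1,2 .
\]
The matrix $a$ is positive definite and of class $C^1$. The functions $\mu$, $\sigma_i>0$ and $1/\sigma_i$ are measurable and locally bounded. Let $g\in C^2(\R^d)$, let $f<g$ be a real upper semicontinuous function, and put $\OO_k=\{f<k\}$. We assume the following for some $k_1\in\R$.
\begin{itemize}
\item[(H)] The set $\OO_{k_1}$ is bounded. For all $k\le k_1$ and all starting points, the exit time $\tau_k$ from $\OO_k$ is optimal in \eqref{markov} in both models.
\end{itemize}
Write $V^i_k$ for the values and $\psi^i_k(x)=\E^i_x[e^{-r\tau_k}]$.

The monotonicity used above is no longer available, and the drift brings in the gradient of $\psi^i_k$, which can be unbounded near an irregular boundary. Optimality nevertheless controls this gradient on average over the strike.

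\begin{lemma}\label{grad}
Assume (H), and let $\B$ be a ball containing all points within distance $3$ of $\OO_{k_1}$. For $i=1,2$ and $k\le k_1$ the following hold.

(A) $V^i_k=g-k+\int_{-\infty}^k(1-\psi^i_j)\,dj$. This function belongs to $W^{2,p}(\B)$ for all $p<\infty$, and $\G_iV^i_k=0$ a.e.\ in $\OO_k$. Moreover, $f$ is bounded below, and $rf\le-\G_ig$ a.e.\ in $\OO_{k_1}$.

(B) There is a constant $C$, independent of $k$, such that for all $x\in\OO_k$,
\[
\int_{f(x)}^k|\nabla\psi^i_j(x)|\,dj\le C\sqrt{k-f(x)},\qquad
\int_{f(x)}^k\nabla\psi^i_j(x)\,dj=\nabla g(x)-\nabla V^i_k(x).
\]
\end{lemma}
\begin{proof}
See Appendix \ref{appD}.
\end{proof}

\begin{theorem}\label{drift}
Assume (H), and put $\theta=r(g-f)-\mu\cdot\nabla g$. If $|\theta|\ge c>0$ a.e.\ in $\OO_{k_1}$, then $\sigma_1=\sigma_2$ a.e.\ in $\OO_{k_1}$. The condition on $\theta$ holds automatically if $\Delta_ag>0$ on the closure of $\OO_{k_1}$.
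\end{theorem}

\begin{proof}
The last assertion follows from Lemma \ref{grad}(A), because
\[
\theta=(-\G_1g-rf)+\tfrac12\sigma_1^2\Delta_ag .
\]

Put $\eta=\sigma_2^2/\sigma_1^2-1$. Wherever $\G_1u=0$, we have $\G_2u=\eta\,(ru-\mu\cdot\nabla u)$. Fix $k\le k_1$, and define
\[
\chi_j=r\psi^1_j-\mu\cdot\nabla\psi^1_j\ \text{ in }\OO_j,\qquad
\Theta=rV^1_k-\mu\cdot\nabla V^1_k\ \text{ in }\OO_k .
\]
Since $k-f$ is bounded in $\OO_k$, Lemma \ref{grad} gives
\begin{align}\label{chi}
\int_f^k\chi_j\,dj=\theta-\Theta,\qquad\int_f^k|\chi_j|\,dj\le C\sqrt{k-f}\qquad\text{in }\OO_k .
\end{align}
Let $X$ be the second diffusion, stopped on leaving $\B$. We compute the drift of $e^{-rt}Z(X_t)$ in two ways, where
\[
Z=V^1_k-V^2_k=\int_{-\infty}^k(\psi^2_j-\psi^1_j)\,dj .
\]

First, $Z\in W^{2,p}(\B)$ vanishes off $\OO_k$, so $\G_2Z=\eta\Theta\ind_{\OO_k}$ a.e. By the It\^o--Krylov formula \cite[\S2.10]{Kr},
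\begin{align}\label{first}
e^{-rt}Z(X_t)-\int_0^te^{-rs}(\eta\Theta\ind_{\OO_k})(X_s)\,ds\quad\text{is a martingale.}
\end{align}

Second, $\G_2(\psi^2_j-\psi^1_j)=-\eta\chi_j$ in $\OO_j$. Let $\tau^n\uparrow\tau_j$ be the exit times from relatively compact open sets that increase to $\OO_j$. In model $i$, martingale convergence shows that $\psi^i_j$ tends to $1$ along the exit positions. Up to a time change, the laws of the two diffusions in $\B$ are equivalent by Girsanov's theorem. So both limits hold in the second model, and
\[
(\psi^2_j-\psi^1_j)(x)=\E^2_x\int_0^{\tau_j}e^{-rs}(\eta\chi_j)(X_s)\,ds
\]
whenever the integral converges absolutely. By \eqref{chi}, for each $x$ this is the case for almost every $j$. Let $\tau_j(t)$ be the first exit time from $\OO_j$ after $t$. The Markov property gives $e^{-rt}Z(X_t)=\E^2_x[\tilde Z_t\mid\F_t]$, where
\[
\tilde Z_t=\int_{-\infty}^k\int_t^{\tau_j(t)}e^{-rs}(\eta\chi_j)(X_s)\,ds\,dj .
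\]
Splitting the open set $\{s:X_s\in\OO_j\}$ into its components and using \eqref{chi}, we obtain
\begin{align}\label{second}
\tilde Z_t-\tilde Z_0=\Lambda([0,t))-\int_0^te^{-rs}\big(\eta(\theta-\Theta)\ind_{\OO_k}\big)(X_s)\,ds .
\end{align}
Here $\Lambda$ is the random signed measure
\[
\Lambda=\int_{-\infty}^k\sum_{(\alpha,\beta)}\Big(\int_\alpha^\beta e^{-rs}(\eta\chi_j)(X_s)\,ds\Big)\delta_\alpha\,dj,
\]
and the sum runs over the components that do not contain $0$.

Comparing \eqref{first} with \eqref{second} shows that
\[
\E^2_x\int_0^\infty H_se^{-rs}(\eta\theta\ind_{\OO_k})(X_s)\,ds=\E^2_x\int H_s\,\Lambda(ds)
\]
for $H=\ind_{E\times[t_1,t_2)}$ with $E\in\F_{t_1}$. By a monotone class argument the identity also holds for $H=\operatorname{sgn}(\eta\theta)(X)$. Let $m$ be $|\eta|$ times the discounted occupation measure of $X$. Bounding the right-hand side by the expected total variation of $\Lambda$, and using \eqref{chi}, we get
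\begin{align}\label{gron}
c\,m(\OO_k)\le C\int_{\OO_k}\sqrt{k-f}\,dm\qquad(k\le k_1).
\end{align}

Choose $\varepsilon>0$ with $C\sqrt\varepsilon<c$. If $m(\OO_{k-\varepsilon})=0$, then \eqref{gron} gives $m(\OO_k)=0$. Since $\OO_k$ is empty for very negative $k$, finitely many steps yield $m(\OO_{k_1})=0$. This holds for every starting point. Hence the potential of $|\eta|\ind_{\OO_{k_1}}$ vanishes in $\B$, and $\eta=0$ a.e.\ in $\OO_{k_1}$.
\end{proof}

Theorem \ref{drift} allows the boundaries to have cusps and to change topology as the strike varies. Its condition involves only the payoff, the drift, the discount rate and the observed boundaries.

\section{Illustrations and Extensions}

We first compare the results with the one-dimensional theory. We then describe what the boundaries can look like, and close with a basket option and an implementation problem.

\subsection{Linear Diffusions}

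In the single boundary setting of \cite{AM}, formula \eqref{AMformula} gives $\psi'/\psi=g'/(g-f)$, so the nonlocal term in \eqref{dupire} is explicit. For a driftless diffusion we obtain
\[
\frac{2r}{\sigma^2}=\frac{g''}{g-f}+\frac{f'g'}{(g-f)^2},
\]
which is an inversion of the kind used in \cite{AJ,Kl}. With a drift, the quantity in Theorem \ref{drift} becomes
\[
\theta=\tfrac12\sigma^2(g-f)\,\psi''/\psi .
\]
Thus $\theta\ge0$ is precisely the convexity of $\psi$ under which \cite{AM} determine the effect of volatility on the signal.

The condition on $\theta$ cannot be omitted. Let $\psi$ be smooth, even and convex on $\R$, equal to $\cosh(\sqrt{2r}\,x)$ near the origin, and affine on $[1,2]$. Put $\mu=(r\psi-\frac12\psi'')/\psi'$, with $\mu(0)=0$, and $g=\log\psi$. Then $\psi$ is $r$-harmonic for every $\sigma$ that equals one outside $(1,2)$. The function which equals $e^{-k-1}\psi$ on $\{g<k+1\}$ and $g-k$ elsewhere is a nonnegative increasing concave function of $\psi$. It is therefore $r$-excessive, and it is the value. All these volatilities have the signal $f=g-1$.

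\subsection{Shapes of Stopping Regions}\label{shapes}

Take $g(x)=|x|^2$. By Corollary \ref{locvol}, the choice $f(x)=\max_i x_i^2-1$ gives a unique isotropic diffusion whose nonempty continuation regions for this radial payoff are cubes. Other choices of $f$ give regions with holes or with fractal boundaries.

The same corollary shows that only a scalar function can be identified. After a linear change of variables it applies to Brownian motion with any constant positive definite covariance matrix. Each such matrix therefore has its own time change which produces the given boundaries.

Subharmonicity of the payoff is needed for this freedom. Suppose that $\Delta g(x_0)<0$ and that $f$ is constant near $x_0$. By \eqref{bound}, $L(A)$ does not grow while $W$ is near $x_0$, and \eqref{eq} would force $A$ to decrease. Nor can transversality be dropped. For $d=1$, $g(x)=x^2$ and $f(x)=x-1$, the rule $\tau_0$ pays at most $1$ from $x=-2$ under any clock, whereas immediate exercise pays $4$.

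\subsection{Calls on a Basket}

Let $Y$ be a continuous local martingale in $(0,\infty)^d$ which tends to the origin, such as a vector of correlated driftless geometric Brownian motions. Let $g(y)=y_1+\dots+y_d$, and let $f$ be any continuous function with $cg\le f<g$ for some $c>0$. Then $g-f\le k/c$ on $\{f\le k\}$, and $(g-f)(Y_t)\to0$. By Corollary \ref{cormain}(B), there is exactly one clock under which every perpetual call on the basket is optimally exercised when $f(Y)$ reaches its strike. The prices of these calls are the expected suprema \eqref{expsup}.

\subsection{Implementation by Random Termination}

In \cite{KS1,KS2} and \cite[Section 4.1]{AM}, a planner moves a stopping boundary by means of a transfer. Suppose instead that the planner cannot pay, does not know the agent's cost $k$, and can only withdraw the opportunity at a random time. This adds a cumulative hazard to the agent's clock.

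\begin{proposition}\label{impl}
Let $F$ be a signal for an admissible clock $A$. Let $\phi\in C^1(\R)$ satisfy $\phi(y)\ge y$, $\phi'\ge1$ and $\phi(F)<G$. Then $\phi(F)$ is a signal for exactly one clock $A'$, and $A\preceq A'$.
\end{proposition}
\begin{proof}
The processes $F$ and $\phi(F)$ have the same excursion intervals. A change of variables in \eqref{raw} shows that replacing $F$ by $\phi(F)$ multiplies $dL(A)$ by $\phi'(F)$. By Lemma \ref{nec},
\[
(G-\phi(F))\,dA\le(G-F)\,dA\le dB+\phi'(F)\,dL(A).
\]
So $A$ is a subsolution for the new signal. It remains admissible, because the family of passage times is unchanged and $G-\phi(F)\le G-F$. Theorem \ref{main} now applies.
\end{proof}

There is thus exactly one continuous cumulative hazard, $A'-A$, under which every type of agent finds it optimal to stop at the earlier boundary prescribed by $\phi$. Read as a time change, Proposition \ref{impl} is a counterpart of the comparative statics in \cite{AM} for the inverse problem: a higher and steeper signal comes from a process that is nowhere faster.

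\section{Conclusions}

We have shown that the expected supremum representation can be solved for the clock. Under a transversality condition the payoff and a continuous signal determine the clock, and for a submartingale payoff they can be prescribed freely, subject to $F<G$. This removes the restriction to linear diffusions from the inverse problem for stopping boundaries.

Three questions remain open. Our existence theorem requires a continuous signal, and so it does not cover processes with jumps or the discontinuous signals which \cite{AM} associate with a failure of smooth fit. When the drift is held fixed we have proved uniqueness only, and only for bounded continuation regions. Finally, one payoff identifies one scalar function, and we do not know whether the boundaries of finitely many payoffs determine a full covariance matrix.

\appendix

\section{Proof of Lemma \ref{decomp}}\label{appA}
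\begin{proof}
(A) Put $p_t=e^{-A_t}$ and $p_\infty=0$. The set $\{s:F_s<j\}$ is the union of $[0,\tau_j(0))$ and the intervals in $\mathcal E_j$. Hence
\[
\int_0^t\ind_{\{F<j\}}\,p\,dA=p_0-p_{\tau_j(0)\wedge t}+\sum_{(\alpha,\beta)\in\mathcal E_j,\ \alpha<t}(p_\alpha-p_{\beta\wedge t}).
\]
Truncation at $t$ affects only the interval containing $t$. Therefore
\[
p_t-p_{\tau_j(t)}=p_0-p_{\tau_j(0)}+\sum_{(\alpha,\beta)\in\mathcal E_j,\ \alpha<t}(p_\alpha-p_\beta)-\int_0^t\ind_{\{F<j\}}\,p\,dA .
\]
Integrate over $j<k$, and recall that $F_\alpha=j$ for $(\alpha,\beta)\in\mathcal E_j$. With $\tilde U_t=\int_{-\infty}^k(1-D_{t,\tau_j(t)})\,dj$ we obtain
\[
p_t\tilde U_t=\tilde U_0+\int_0^tp\,\ind_{\{F<k\}}\,d\tilde L-\int_0^tp\,(k-F)^+dA .
\]
All terms are continuous and locally bounded. The optional projection of such an increasing process differs from its dual predictable projection by a local martingale. Thus $U^k$ is c\`adl\`ag, and
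\[
pU^k-\int p\,\ind_{\{F<k\}}\,dL+\int p\,(k-F)^+dA
\]
is a local martingale. Adding the decomposition of $p(G-k)$ gives the first claim. Substituting \eqref{eq} gives the second.

(B) By (A), the predictable finite variation part of $V^k$ equals $V^kdA$ on $\{F<k\}$. It also equals $V^kdA'$ there. Since $V^k\ge G-k$, we conclude that $dA=dA'$ on $\{F<k<G\}$. As $k$ runs through the rationals, these sets cover $\Omega\times[0,\infty)$.
\end{proof}

\section{Proof of Lemma \ref{nec}}\label{appB}
\begin{proof}
Let $J^k$ be the right-hand side of \eqref{FK}, and put $\Psi^k=\E[D_{S,\tau_k(S)}\mid\F_S]$. For $l<k$, use $\tau_k(S)$ in the problem with strike $l$, and $\tau_l(S)$ in the problem with strike $k$. Optimality gives
\[
(k-l)\Psi^k\le J^l-J^k\le(k-l)\Psi^l .
\]
Sum these inequalities over partitions of $[l,k]$ with mesh tending to zero. Since $j\mapsto D_{S,\tau_j(S)}$ is monotone and bounded,
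\[
J^l-J^k=\E\Big[\int_l^kD_{S,\tau_j(S)}\,dj\Bigm|\F_S\Big].
\]
Choose a constant $l\le F_S$. Then $J^l=G_S-l$, and the identity reads $J^k=V^k_S$.

If $S\le\tau_k(0)$, then $\tau_k(S)=\tau_k(0)$. Hence \eqref{FK} shows that $e^{-A}V^k$ is a local martingale on $[0,\tau_k(0)]$. By Lemma \ref{decomp}(A), equation \eqref{eq} holds on this interval. Finally, $\tau_k(0)\uparrow\infty$ as $k\to\infty$.
\end{proof}

\section{Proof of Lemma \ref{density}}\label{appC}
\begin{proof}
Let $\kappa\ge1$ bound $|\nabla f|$ and $\|D^2f\|$ on $\B_R$, and let $\varepsilon\le\rho/20$. Let $S$ be a stopping time before the exit from $\B_n$, with $x=W_S\in\B(z,\rho)$. Let $S'$ be the next exit time from $\B(x,\varepsilon)$. We claim that
\begin{align}\label{step}
\E[\tilde L_{S'}-\tilde L_S\mid\F_S]\le C\varepsilon^2/\rho .
\end{align}
Put $\lambda=|\nabla f(x)|$. On the closure of $\B(x,\varepsilon)$ we have $|f-f(x)|\le\lambda\varepsilon+\kappa\varepsilon^2/2$. Moreover $\E[A_{S'}-A_S\mid\F_S]\le\varepsilon^2/\rho^2$. If $\lambda\le20\kappa\varepsilon$, then \eqref{step} follows from the second line of \eqref{bound}.

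Suppose that $\lambda>20\kappa\varepsilon$. Put $e=\nabla f(x)/\lambda$ and $\ell=\min(\lambda/\kappa,\rho)/20$, so that $\ell\ge\varepsilon$. Let $K$ be the closed ball with center $x+(\ell+2\varepsilon)e$ and radius $\ell$. A point of $K$ has the form $y=x+2\varepsilon e+w$ with $|w|^2\le2\ell\,w\cdot e$. Taylor's formula gives
\[
f(y)-f(x)\ge2\lambda\varepsilon+\lambda\,w\cdot e-\kappa(4\varepsilon^2+2\ell\,w\cdot e)\ge\lambda\varepsilon+\kappa\varepsilon^2/2 .
\]
Thus $f\ge\max_{[S,S']}F$ on $K$.

The point $W_{S'}$ is within distance $3\varepsilon$ of $K$, and the concentric ball of radius $5\ell$ lies in $\B(z,2\rho)$. Started at $W_{S'}$, Brownian motion leaves the annulus between the two spheres through the outer one with probability at most $C\varepsilon/\ell$. Its mean exit time is at most $C\varepsilon\ell$. Hence, for all $j\le\max_{[S,S']}F$,
\[
\E[1-D_{S',\tau_j(S')}\mid\F_{S'}]\le C\varepsilon/\ell+C\varepsilon\ell/\rho^2\le 2C\varepsilon/\ell .
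\]
By the first line of \eqref{bound}, the left-hand side of \eqref{step} is at most $3\lambda\varepsilon(\varepsilon^2/\rho^2+2C\varepsilon/\ell)$. Since $\lambda/\ell\le20\kappa/\rho$, the claim follows.

Now let $S\le S''$ be stopping times between which $W$ stays in $\B(z,\rho)$. Let $S=S_0<S_1<\cdots$ be the successive exit times from balls of radius $\varepsilon$, so that $\E[S_{i+1}-S_i\mid\F_{S_i}]=\varepsilon^2/d$. Apply \eqref{step} on the events $\{S_i<S''\}$ and sum. The first $S_i\ge S''$ exceeds $S''$ by a time of mean $O(\varepsilon^2)$. Letting $\varepsilon\to0$ gives
\[
\E[L_{S''}-L_S]\le Cd\,\rho^{-1}\E[S''-S].
\]
Since $L$ is predictable and $S$, $S''$ are arbitrary, the lemma follows.
\end{proof}

\section{Proof of Lemma \ref{grad}}\label{appD}
\begin{proof}
We drop the index $i$, and put $u_k=V_k-g+k$, $w_k=1-\psi_k$ and $h=-\G g/r$.

(A) The first part of Appendix \ref{appB} does not use the continuity of the signal, and it gives $u_k=\int_{-\infty}^kw_j\,dj$. In particular $\{u_k>0\}=\OO_k$ and $u_k\le(k-f)^+$. By Dynkin's formula,
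\[
u_k(x)=\E_x\int_0^{\tau_k}re^{-rs}(k-h(X_s))\,ds .
\]
So $\OO_k$ is empty for $k<\inf_\B h$. Hence $f$ is bounded below, and we may confine $k$ to a bounded interval.

By (H), $V_k$ is also the value of the problem with payoff $g-k$ in which one must stop on leaving $\B$. After division by $\sigma^2$, the operator $\G$ has $C^1$ leading coefficients and bounded lower order coefficients. For such an operator and a $C^2$ obstacle, the value belongs to $W^{2,p}(\B)$ for all $p<\infty$ and satisfies $\G V_k\le0$ a.e., with equality a.e.\ on $\{u_k>0\}$ (see \cite[Chapter 3]{BL}). On $\B\setminus\OO_k$ we have $\G V_k=r(k-h)$ a.e., so $h\ge k$ a.e.\ there. Taking rational $k$ gives $f\le h$ a.e.\ in $\OO_{k_1}$.

(B) The functions $\G u_j=r(h-j)\ind_{\OO_j}$ are bounded in $\B$, uniformly in $j\le k_1$. Fix $x\in\OO_j$ and let $\delta_j$ be the smaller of $1$ and the distance from $x$ to the complement of $\OO_j$. The function $u_j$ is nonnegative and vanishes at a nearest point of that complement. The Harnack inequality with bounded right-hand side \cite[Theorems 9.20 and 9.22]{GT} therefore gives the usual quadratic bound (cf.\ \cite{Ca}),
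\[
u_j(x)\le C\delta_j^2 .
\]
In $\B(x,\delta_j)$ we have $w_j\ge0$ and $\G w_j=-r$. The same Harnack inequality and the interior $W^{2,p}$ estimate \cite[Theorem 9.11]{GT} give
\[
|\nabla w_j(x)|\le C\Big(\frac{w_j(x)}{\delta_j}+1\Big)\le C\Big(\frac{w_j(x)}{\sqrt{u_j(x)}}+1\Big),
\]
where $C$ may change from one occurrence to the next. Now $w_j(x)=\partial_ju_j(x)$ for almost every $j$. Integration yields
\[
\int_{f(x)}^k|\nabla w_j(x)|\,dj\le C\Big(2\sqrt{u_k(x)}+k-f(x)\Big)\le C\sqrt{k-f(x)} .
\]

Finally, for $f(x)<l<k$ we may differentiate $u_k-u_l=\int_l^kw_j\,dj$ near $x$. As $l\downarrow f(x)$ we have $u_l(x)\to0$. The functions $u_l$ are nonnegative and have equicontinuous gradients near $x$, so $\nabla u_l(x)\to0$ as well. Hence $\nabla u_k(x)=\int_{f(x)}^k\nabla w_j(x)\,dj$, which is the second assertion of (B).
\end{proof}

\end{document}
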